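# Universal Inference after Arbitrary Selection: The Birthday Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample is often used twice, first to select a target and then to estimate it. Examples include the missing mass and the test error of a trained predictor. We study this problem for $n$ i.i.d. draws from an alphabet of size $m$ and an arbitrary selection rule that is known to the estimator. We show that, for fixed and sufficiently small error tolerance and failure probability, order $\sqrt m$ samples suffice to estimate the probability of the selected event, with no held-out data and no stability assumption. This order is necessary for some rules, while uniform convergence requires order $m$. If the support has at most $s$ symbols, the sample complexity has order $\min\{s,\sqrt s\log(em/s)\}$. The same threshold governs competition with the natural oracle of a data-driven partition, and with the best member of a data-driven model class, when the number of cells or models is fixed. An explicit resampling scheme estimates the selected probability at this threshold, up to a logarithmic factor. If the sample size is uniform between $n$ and $2n$, the worst-case regret for $K$ cells has order $\sqrt{K\log(m/n)/n}$, provided that $m\ge64n$ and $K\log(m/n)\le n$.

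**Keywords:** minimax estimation; post-selection inference; large alphabets; natural oracle; leave-one-out; sample amplification

## 1. Introduction

When data are scarce, the quantity we wish to estimate is often chosen by the data themselves. A learner fits a predictor and asks for its true error. An ecologist groups species by their observed frequencies and asks for the probability of each group. The empirical answer may be badly biased. Sample splitting removes the bias, but it evaluates a different target, one that was selected from fewer samples.

Painsky and Feder [1] made data-driven targets the basis of a robust inference scheme. They use the sample to construct a class of plausible models, and control this class by a capacity-achieving mixture or by the normalized maximum likelihood (NML). For large alphabets, they use a leave-one-out class and compare it with an oracle that knows the masses of a data-driven partition. Their guarantee pays the full one-sample complexity of the class, since the sample is not used again to choose within it.

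Can the same sample both select a target and estimate it, if we assume nothing about the selection? For $n\gg m$ it can, since the whole distribution is then learnable. For $n\ll m$, most symbols are unseen, and the selected event may change completely when a single observation changes.

In this work, we show that the answer is positive as soon as $n\gg\sqrt m$, and that this birthday threshold is sharp. In particular, consider any learning algorithm with a bounded loss, on a domain of $m$ labeled examples. Its test error can be estimated from order $\sqrt m$ training samples alone, however much it overfits. The estimator has to know the algorithm, but does not modify it.

The argument has two steps. If a selected probability is uncertain given the sample, then one more observation noticeably improves prediction. However, above the birthday threshold an additional observation can be imitated by repeating an old one, so it cannot improve prediction by much. Hence, no selected probability is very uncertain.

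Section 2 reviews related work. Section 3 introduces the scheme, and Section 4 extends it to data-driven model classes. Section 5 provides the converse, and Section 6 an explicit estimator. Sections 7 and 8 treat a random sample size and the normal mean. Section 9 discusses what remains open. The proofs appear in the appendices.

## 2. Previous Work

The classical data-driven target is the total mass of the symbols that appear a given number of times [2]. Estimating these masses is equivalent to competing with the *natural oracle*, and the optimal regret for large alphabets is $n^{-1/2}$ up to logarithmic factors [3,4]. Han et al. [5] obtained near-optimal results for the weaker permutation-invariant oracle. Extensions to contexts and to neighborhoods of symbols appear in [6,7]. These results use the structure of a particular selection rule. Our bounds hold for all rules, and do not improve on them for those particular ones.

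Leave-one-out estimates are accurate for stable rules [8,9]. Adaptive data analysis obtains validity by restricting the rule's access to the data [10]. Aggregation bounds, such as the recent ones in [11], assume candidates that are fixed independently of the sample. For an unrestricted rule at a given sample size, the only general guarantee known to us is uniform convergence, which requires order $m$ samples.

On the negative side, Gastpar et al. [12,13] showed that the test error of certain learners cannot be estimated in overparameterized settings, even when the learner is known. Linear functions over finite fields are among their examples. Elder [14] used error-correcting codes to create uncertain queries in a Bayesian setting. Our converse builds on the same idea, and adds the dependence on the alphabet size, the support size and the failure probability. Our positive result shows where such obstructions end.

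We use several known tools. Axelrod et al. [15] introduced *sample amplification*, and showed that repeating observations imitates order $n/\sqrt s$ additional draws from a distribution on $s$ symbols. The *pinning lemma* [16,17] shows that conditioning on a random number of variables makes the others nearly independent. Theorem 1 below obtains this conclusion for a prescribed number of observations, and the upper bound in Section 7 is an application of the original argument. The update in Section 6 is the exponentiated gradient step [18], with the potential function used in [19].

## 3. The Suggested Inference Scheme

Let $\mathcal X$ be an alphabet of size $m\ge2$, and let $u$ be the uniform distribution on it. For $1\le s\le m$, let $\mathcal P_s$ be the class of distributions on $\mathcal X$ whose support has at most $s$ symbols. The support is unknown, and $s=m$ imposes no restriction. We observe $X^n\sim p^n$. We write $p(f)=\sum_a p(a)f(a)$, and $D$ for the Kullback–Leibler (KL) divergence. Logarithms are natural, and $c,C$ denote positive absolute constants.

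A *selection rule* is any map from samples $x^n$ to functions $f_{x^n}:\mathcal X\to[0,1]$. Its target is $p(f_{X^n})$. For example, $f_{x^n}$ may be the indicator of an event, or the loss of a predictor trained on $x^n$.

A *partition rule* is any map from samples to partitions of $\mathcal X$ into at most $K$ cells. Its target is the vector $M$ of the true cell masses. An estimator $q$ of $p$ is *natural* if it is constant on each cell. The natural oracle $p_{nat}$ spreads each true mass evenly over its cell. If a natural estimator has cell masses $\hat M$, its regret is

$$D(p\|q)-D(p\|p_{nat})=D(M\|\hat M).\tag{1}$$

Grouping symbols by frequency gives the oracle of [1,4]. Our definition also allows cells that are induced by a symmetry of the alphabet, a clustering or a decision tree.

### The Learning Curve of a Mixture

As in the redundancy-capacity theorem, we first study mixtures. Draw $p$ from a prior, and let $X_1,X_2,\dots$ be i.i.d. given $p$. Define

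$$q_n=\mathbb E[p\mid X^n],\qquad h_n=H(X_{n+1}\mid X^n),\qquad \kappa=\frac{\sqrt s}{n}\log\frac{em}{s}.$$

Notice that $\kappa=\sqrt m/n$ in the unrestricted case.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $\kappa\le1/2$, every prior on $\mathcal P_s$ satisfies*

$$h_n-h_{n+1}=I(X_{n+1};X_{n+2}\mid X^n)\le\delta,\qquad\text{where}\quad\delta\triangleq C_0\,\kappa\log(e/\kappa).\tag{2}$$

The proof is given in Appendix A. Since $\delta$ decreases with $n$, it follows that

$$h_n-h_{n+j}\le j\delta\qquad\text{for all }j\ge0.\tag{3}$$

In words, a Bayesian learning curve has no jumps beyond the birthday threshold. A direct use of sample amplification gives (2) with an extra factor of order $\log m$. We remove this factor by comparing the next observation with a draw from a flattened version of $p$, and then using the symmetry of mutual information.

Theorem 1 holds for every prior. Minimax duality therefore turns it into guarantees for every fixed distribution.

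**Theorem 2.** *Assume that $\kappa\le1/2$. In each statement below, the estimator depends on the rule, and the bound holds for every $p\in\mathcal P_s$.*

*(a) For every selection rule, there is an estimator $\hat\mu(X^n)$ with*
$$\mathbb E\big(\hat\mu-p(f_{X^n})\big)^2\le\sqrt{\delta/2}.$$

*(b) If $\delta\le1$, then for every selection rule and every $0<\eta\le1$, there is a randomized estimator with*
$$\mathbb P\big(|\hat\mu-p(f_{X^n})|>\eta\big)\le21\,\eta^{-4}\,\delta\log(2/\delta).$$

*(c) For every partition rule with at most $K$ cells, there is a natural estimator with*
$$\mathbb E\,D(M\|\hat M)\le2\sqrt{(K-1)\delta}.$$

The proof is given in Appendix B. Part (c) also provides a confidence region for the scheme of [1]. Let $r$ be its right-hand side. By Markov's inequality, the region $\{M':D(M'\|\hat M)\le r/\alpha\}$ contains $M$ with probability at least $1-\alpha$, and its capacity is at most $r/\alpha$. For fixed $K$ and $\alpha$, this capacity vanishes when $n/\sqrt m\to\infty$, even if $p$ itself cannot be learned.

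## 4. A Generalized Scheme for Data-Driven Model Classes

Now let the sample select a nonempty class $\Theta(x^n)$ of distributions on $\mathcal X$. The class need not contain $p$. Define its $j$-sample Shtarkov complexity [20] as

$$\Gamma_j(x^n)=\log\sum_{y^j\in\mathcal X^j}\ \sup_{\theta\in\Theta(x^n)}\prod_{i=1}^j\theta(y_i).$$

**Theorem 3.** *Assume that $\kappa\le1/2$. For every data-driven class and every integer $j\ge1$, there is an estimator $q=q(\cdot|X^n)$ such that, for all $p\in\mathcal P_s$,*

$$\mathbb E\,D(p\|q)\le\mathbb E\inf_{\theta\in\Theta(X^n)}D(p\|\theta)+\frac{\mathbb E\,\Gamma_j(X^n)}{j}+\frac{(j-1)\delta}{2}.\tag{4}$$

*In particular, if the class always has at most $L$ members, an overhead of $\sqrt{2\delta\log L}$ is attainable.*

The proof is given in Appendix C. For $j=1$, the bound is the NML guarantee of [1], whose overhead may be as large as $\log L$. Larger values of $j$ reduce this overhead without any additional data. The infimum in (4) is inside the expectation, so the benchmark chooses its model after seeing both $p$ and the sample. For the leave-one-out class, this is the benchmark in Theorem 6 of [1].

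## 5. The Birthday Threshold

We now show that $\kappa$ must be small in all of the results above.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le n\le s/8$ and $\kappa_0=\min\{1,\kappa\}$. There is a finitely supported prior on $\mathcal P_s$ under which:*

*(a) for some rule that selects an event $A(X^n)$, every estimator satisfies*
$$\mathbb P\big(|\hat\mu-p(A(X^n))|\ge1/8\big)\ge c_0\kappa_0;$$

*(b) for some data-driven class of at most two models, every estimator satisfies*
$$\mathbb E\,D(p\|q)-\mathbb E\min_{\theta\in\Theta(X^n)}D(p\|\theta)\ge c_0\kappa_0;$$

*(c) $h_n-h_{n+1}\ge c_0\kappa_0$.*

The proof is given in Appendix D. By Pinsker's inequality, part (a) also bounds the regret (1) from below for two cells. When $n\le s/8$, part (c) shows that Theorem 1 is tight up to the factor $\log(e/\kappa)$.

**Corollary 1.** *Fix $0<\eta<1/8$ and $0<\alpha<c_0$. Let $n^*$ be the least positive sample size from which on every selection rule admits a randomized estimator with error at most $\eta$, with probability at least $1-\alpha$, for all $p\in\mathcal P_s$. Then*

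$$n^*\asymp\min\Big\{s,\ \sqrt s\,\log\frac{em}{s}\Big\},$$

*where the constants depend only on $\eta$ and $\alpha$. In particular, $n^*\asymp\sqrt m$ for unrestricted distributions.*

**Proof.** Theorem 2(b) applies once $\kappa$ is below a constant that depends on $\eta$ and $\alpha$. Order $s$ samples also suffice, since the expected total variation error of the empirical distribution is at most $\frac12\sqrt{s/n}$. Theorem 4(a) excludes every $n\le\min\{s/8,\sqrt s\log(em/s)\}$. □

The two theorems also describe the cost of confidence. Fix $\eta<1/8$, and let $n\le s/8$ and $\kappa\le1/2$. For the worst rule, the optimal failure probability lies between $c\kappa$ and $C\eta^{-4}\kappa\log^2(e/\kappa)$. In this range it decays like $1/n$, up to logarithmic factors.

## 6. The Leave-One-Out Chain

The estimators of Theorem 2 come from a minimax argument. We now give an explicit scheme, which uses the rule only as a black box.

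Let $n\ge2$. To *overwrite* a sequence $z\in\mathcal X^n$, choose distinct indices $I,J$ uniformly at random and replace $z_I$ by $z_J$. We call the old value of $z_I$ the *erased symbol*. Thus, one observation is left out while the sample size is preserved.

Fix $0<\lambda\le1/2$ and let $T=\lceil\lambda^{-2}\log m\rceil$. The scheme is as follows.

1. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and set $z^{(0)}=X^n$.
2. For $i=1,\dots,t$, overwrite $z^{(i-1)}$ to obtain $z^{(i)}$. Store the erased symbol $y_i$.
3. Set $q=u$. For $i=t,\dots,1$, let $f=f_{z^{(i)}}$ and update
$$q^+(a)\propto q(a)\exp\big\{\lambda\,(f(y_i)-q(f))\,f(a)\big\},\qquad q\leftarrow(1-\lambda^2)q^++\lambda^2u.$$
4. Return $\hat\mu=q(f_{X^n})$.

Let $\tau_n(p)$ be the total variation distance between $p^n$ and the law of a sample from $p^n$ that has been overwritten once.

**Theorem 5.** *For every selection rule and every distribution $p$ on $\mathcal X$, the scheme makes at most $T$ calls to the rule and satisfies*

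$$\mathbb E\big(\hat\mu-p(f_{X^n})\big)^2\le\frac52\lambda+\frac{\tau_n(p)}{\lambda}\log\frac{em}{\lambda^2}.\tag{5}$$

*If $p\in\mathcal P_s$ and $\lambda=(\sqrt s\log(mn)/n)^{1/2}\le1/2$, the right-hand side is at most $7\lambda$.*

The proof is given in Appendix E. Lemma A1 shows that $\tau_n(p)\le2p(S^c)+2\sqrt{|S|}/n$ for every nonempty subset $S$ of the support. Hence, (5) also covers distributions with long tails.

## 7. Large Alphabets with a Random Sample Size

The prior of Theorem 4 is tuned to the sample size. We now ask what happens if the sample size cannot be anticipated. Let it be uniform on $\{n,\dots,2n-1\}$, independently of the data. The rule still receives the entire sample. Define

$$\bar r(n,m,K)=\sup_{\text{rules}}\ \inf_{\hat M}\ \sup_p\ \mathbb E\,D(M\|\hat M),$$

where a rule specifies a partition into at most $K$ cells for every sample of every such size.

**Theorem 6.** *For all $n\ge1$ and $m,K\ge2$,*

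$$\bar r(n,m,K)\le2\sqrt{\frac{K-1}{n}\log\Big(1+\frac mn\Big)}.$$

*If $m\ge64n$ and $K\log(m/n)\le n$, then also*

$$\bar r(n,m,K)\ge c\sqrt{\frac Kn\log\frac mn}.$$

The proof is given in Appendix F. In this range, the optimal regret is the geometric mean of two familiar rates: $K/n$ for a fixed partition, and $\log(m/n)$ for the entire distribution. For fixed $K$, the regret vanishes once $n\gg\log m$. Randomizing the sample size therefore reduces the required number of samples exponentially.

## 8. The Normal Distribution

The same principle applies to the unknown normal mean. Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\mu,I_d)$, and let the data select a unit vector $v$. The plug-in estimate $\langle v,\bar X\rangle$ of $\langle v,\mu\rangle$ may have mean squared error $d/n$. Projecting the confidence ball gives Scheffé's interval, whose width has order $\sqrt{d/n}$ and which is valid under any selection [21]. When the rule is known, a smaller order is always attainable.

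**Theorem 7.** *For every measurable rule $v(X^n)$ with $\|v\|=1$, there is an estimator $e(X^n)$ such that*

$$\sup_{\mu\in\mathbb R^d}\mathbb E\big(e-\langle v,\mu\rangle\big)^2\le\frac{3d^{3/4}}{n}.$$

The proof is given in Appendix G. By Markov's inequality, we obtain a level $1-\alpha$ interval of half-width $\sqrt{3/\alpha}\,d^{3/8}/\sqrt n$. The proof bounds the slope of the minimum mean squared error curve. Related bounds on its phase transitions appear in [22].

## 9. Discussion and Conclusions

We have shown that a sample from a finite alphabet can be used to estimate any probability that it selects, once it passes the birthday threshold and the rule is known. Stability and symmetry may give better rates, but they are not needed above this threshold. Below it, some rules defeat every estimator.

Our results determine the sample complexity at a fixed accuracy, and the rate for a random sample size in the range of Theorem 6. Three questions remain open. First, at a fixed sample size $n\le s/8$, our bounds place the worst-case mean squared error between orders $\kappa$ and $\sqrt{\kappa\log(e/\kappa)}$. Second, we do not know the optimal dependence on $K$ and $L$ in Theorems 2 and 3. Third, we do not claim that the exponent $3/4$ in Theorem 7 is optimal.

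## Appendix A. A Proof of Theorem 1

We begin with a one-step form of sample amplification [15].

**Lemma A1.** *Let $n\ge2$, and overwrite $Z\sim p^n$ to obtain $Z'$. The erased symbol has law $p$ and is independent of $Z'$. For every nonempty subset $S$ of the support of $p$,*

$$\tau_n(p)\le2p(S^c)+2\sqrt{|S|}/n.$$

**Proof.** Given $(I,J)$, the sequence $Z'$ depends only on the coordinates other than $I$. This proves the first claim. The density of $Z'$ with respect to $p^n$ is

$$W(z)=\frac1{n(n-1)}\sum_{i\ne j}\frac{\mathbb 1\{z_i=z_j\}}{p(z_i)}.$$

Write $W=W_S+W_{S^c}$, according to whether the repeated symbol lies in $S$. Under $p^n$, these nonnegative terms have means $p(S)$ and $p(S^c)$. Thus, $\mathbb E|W_{S^c}-p(S^c)|\le2p(S^c)$.

The term $W_S$ is a U-statistic with kernel $\mathbb 1\{x=y\in S\}/p(x)$. The kernel has second moment $|S|$, and its conditional mean given $x$ is $\mathbb 1\{x\in S\}$. Therefore,

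$$\operatorname{Var}W_S\le\binom n2^{-1}\big(2(n-2)p(S^c)+|S|\big)\le\frac{4p(S^c)}n+\frac{4|S|}{n^2}.$$

It follows that

$$\tau_n(p)=\tfrac12\mathbb E|W-1|\le\sqrt{p(S^c)/n}+\sqrt{|S|}/n+p(S^c).$$

The first term is at most $(p(S^c)+1/n)/2$. □

Next, we compare conditional entropies under two kinds of data.

**Lemma A2.** *Let $p$ be random, and let $g$ be a distribution on $\mathcal X$ determined by $p$. Given $p$, let $Y\sim g$ be independent of the finite-valued data $U$ and $V$. Suppose that a randomized map, which does not depend on $p$, turns $U$ into $V'$, and that the laws of $V'$ and $V$ given $p$ are within total variation distance $\tau(p)$. Then, for $0<\beta\le1/2$,*

$$H(Y\mid U)-H(Y\mid V)\le2\beta+\mathbb E\Big[\tau(p)\Big(D(g\|u)+\log\frac1\beta\Big)\Big].$$

**Proof.** Let $Q_v=(1-\beta)\mathbb P(Y=\cdot\mid V=v)+\beta u$, with $Q_v=u$ if $v$ has probability zero. Since $V'$ is generated from $U$,

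$$H(Y\mid U)\le\mathbb E[-\log Q_{V'}(Y)]=\mathbb EH(g)+\mathbb ED(g\|Q_{V'}).$$

For every $v$ we have $0\le D(g\|Q_v)\le D(g\|u)+\log(1/\beta)$. Given $p$, replacing $V'$ by $V$ therefore changes the expected divergence by at most $\tau(p)$ times this range. Finally,

$$\mathbb EH(g)+\mathbb ED(g\|Q_V)\le H(Y\mid V)-\log(1-\beta)\le H(Y\mid V)+2\beta.\qquad\square$$

We now prove the theorem. The equality in (2) follows from exchangeability. Set

$$\epsilon=\sqrt s/n\le\tfrac12,\qquad \Lambda=\log\frac m{s\epsilon}\ge\log2.$$

Since $\epsilon\le\kappa$ and $x\log(e/x)$ increases on $(0,1]$, we have $\epsilon\Lambda\le2\kappa\log(e/\kappa)$. It suffices to show that $h_n-h_{n+1}\le C\epsilon\Lambda$. Since $s\le n^2$,

$$\log(m/\epsilon)=\Lambda+\log s\le\Lambda+2\log n.\tag{A1}$$

Let $g\ll p$ be a distribution determined by $p$, to be chosen below. Given $p$, draw $X'\sim p$ and $Y\sim g$, independently of each other and of the sample.

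*First comparison.* Insert $Y$ into $X^n$ at a uniformly random position. The result has density $\frac1{n+1}\sum_i g(x_i)/p(x_i)$ with respect to $p^{n+1}$. By the Cauchy–Schwarz inequality, its total variation distance from $p^{n+1}$ is at most

$$\sigma(p)\triangleq\sqrt{\chi^2(g\|p)/n}.$$

Apply Lemma A2 to the target $X'$, with $U=(X^n,Y)$, $V=X^{n+1}$ and $\beta=\epsilon$. Since $H(X'\mid X^n,Y)=h_n-I(X';Y\mid X^n)$, we obtain

$$h_n-h_{n+1}\le I(X';Y\mid X^n)+2\epsilon+\mathbb E[\sigma(p)]\log(m/\epsilon).\tag{A2}$$

*Second comparison.* By the symmetry of mutual information,

$$I(X';Y\mid X^n)=H(Y\mid X^n)-H(Y\mid X^{n+1}).$$

An overwritten sample of length $n+1$ can be generated from $X^n$, because its erased symbol is never used. Applying Lemma A2 to the target $Y$ gives

$$I(X';Y\mid X^n)\le2\epsilon+\mathbb E\Big[\tau_{n+1}(p)\Big(D(g\|u)+\log\frac1\epsilon\Big)\Big].\tag{A3}$$

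*The choice of $g$.* Suppose first that $\epsilon\le n^{-1/8}$, and take $g=p$. Then $\sigma(p)=0$, and Lemma A1 gives $\tau_{n+1}(p)\le2\epsilon$. Further, $\log n\le8\Lambda$, so (A1) gives $\log(m/\epsilon)\le17\Lambda$. The claim follows from (A2) and (A3).

Now suppose that $\epsilon>n^{-1/8}$. Set $\gamma=n^{-1/4}$, so that $\gamma\le\epsilon\sqrt\gamma$. By (A1),

$$\gamma\log(m/\epsilon)\le\epsilon\sqrt\gamma\,\log(m/\epsilon)\le C\epsilon\Lambda.\tag{A4}$$

Let $S=\{a:p(a)\ge\gamma/s\}$ and $\rho=|S|/s\le1$. The set $S$ is nonempty, and $p(S^c)\le\gamma$. Lemma A1 gives

$$\tau_{n+1}(p)\le2\gamma+2\epsilon\sqrt\rho.$$

If $\rho<\gamma$, take $g=p$. Then $\sigma(p)=0$, and the integrand in (A3) is at most $C\epsilon\Lambda$ by (A4).

If $\rho\ge\gamma$, let $g$ be uniform on $S$. Then $\chi^2(g\|p)\le s/(\gamma|S|)\le\gamma^{-2}$, so $\sigma(p)\le\gamma$. Moreover,

$$D(g\|u)+\log(1/\epsilon)=\Lambda+\log(1/\rho)\le\log(m/\epsilon).$$

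Since $\sqrt\rho\log(1/\rho)\le1$, the integrand in (A3) is at most $2\gamma\log(m/\epsilon)+2\epsilon(\Lambda+1)\le C\epsilon\Lambda$.

For every $p$ we have $\sigma(p)\le\gamma$, so (A4) also bounds the last term of (A2). This completes the proof. □

## Appendix B. A Proof of Theorem 2

We use the following standard form of minimax duality.

**Lemma A3.** *Suppose that the data take finitely many values. Let the loss be the squared error, the indicator of an error larger than $\eta$, or the KL divergence, with estimates in $[0,1]$ or in a simplex. Let $b(p)$ be finite on a class of distributions. Assume that every finitely supported prior on this class admits an estimator with average risk at most $\mathbb E\,b(p)$. Then a single randomized estimator has risk at most $b(p)$ for every $p$ in the class. For the two convex losses, randomization is unnecessary.*

**Proof.** The randomized estimators form a convex, weakly compact set, on which each risk is affine and lower semicontinuous. By compactness, it suffices to attain $b(p)+\zeta$ on a finite set of distributions, for each $\zeta>0$.

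The finite risk vectors on such a set form a convex set. If it misses the open orthant $\{r:r(p)<b(p)+\zeta\text{ for all }p\}$, a separating hyperplane gives a prior under which every estimator with finite risks has average risk at least $\mathbb E\,b(p)+\zeta$. This contradicts the assumption. Indeed, the first two losses are bounded, and mixing with the uniform distribution makes every KL risk finite at an arbitrarily small cost. The last statement follows from Jensen's inequality. □

We also use the risk of the add-one estimator $\hat M_+$, based on $j$ i.i.d. draws from a distribution $M$ on $K$ symbols. If $N_a$ is the count of $a$, then $\mathbb E[1/(N_a+1)]\le1/((j+1)M_a)$. By Jensen's inequality,

$$\mathbb ED(M\|\hat M_+)\le\log\mathbb E\sum_a\frac{M_a^2(j+K)}{N_a+1}\le\log\frac{j+K}{j+1}.\tag{A5}$$

By Lemma A3, we may fix a finitely supported prior and use the mixture $q_n$. Write $f=f_{X^n}$.

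*(a)* The next two observations are independent given $p$ and $X^n$. Hence,

$$\operatorname{Var}\big(p(f)\mid X^n\big)=\mathbb E[f(X_{n+1})f(X_{n+2})\mid X^n]-q_n(f)^2.$$

The right-hand side is at most the total variation distance between their conditional joint law and the product of its marginals. By the inequalities of Pinsker and Jensen,

$$\mathbb E\big(q_n(f)-p(f)\big)^2\le\sqrt{I(X_{n+1};X_{n+2}\mid X^n)/2}\le\sqrt{\delta/2}.$$

*(b)* Let $\bar f$ be the average of $f$ over $X_{n+1},\dots,X_{n+j}$, and let $G=p(f)-\bar f$. Hoeffding's lemma, applied given $(p,X^n)$, gives $\mathbb Ee^{tG}\le e^{t^2/(8j)}$ for all real $t$. By Jensen's inequality, $\mathbb E[G\mid X^{n+j}]$ obeys the same bound. Now

$$p(f)-q_{n+j}(f)=G-\mathbb E[G\mid X^{n+j}].$$

By the Cauchy–Schwarz inequality, its moment generating function is at most $e^{t^2/(2j)}$. Its absolute value therefore exceeds $\eta/2$ with probability at most $2e^{-j\eta^2/8}$. Further, Pinsker's inequality and (3) give

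$$\mathbb E\big(q_{n+j}(f)-q_n(f)\big)^2\le\tfrac12\mathbb ED(q_{n+j}\|q_n)=\tfrac12(h_n-h_{n+j})\le j\delta/2.$$

Consequently,

$$\mathbb P\big(|q_n(f)-p(f)|>\eta\big)\le2e^{-j\eta^2/8}+2j\delta/\eta^2.$$

The choice $j=\lceil8\eta^{-2}\log(2/\delta)\rceil$ gives the claim.

*(c)* Let $\hat M$ be the cell masses of $q_n$. Let $Y_i$ be the cell of $X_{n+i}$ in the partition selected by $X^n$. Given $(p,X^n)$, the $Y_i$ are i.i.d. with law $M$. The chain rule gives, for every $j\ge0$,

$$\mathbb ED(M\|\hat M)=I(p;Y_{j+1}\mid X^n)=I(Y^j;Y_{j+1}\mid X^n)+I(p;Y_{j+1}\mid X^n,Y^j).$$

By data processing, the first term is at most $h_n-h_{n+j}$. The second is the Bayes risk of estimating $M$ from $(X^n,Y^j)$, which is bounded by (A5). Thus,

$$\mathbb ED(M\|\hat M)\le h_n-h_{n+j}+\frac{K-1}{j+1}.\tag{A6}$$

Apply (3) with $j=\lfloor\sqrt{(K-1)/\delta}\rfloor$. □

## Appendix C. A Proof of Theorem 3

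We may discard the distributions for which the right-hand side of (4) is infinite. Fix a finitely supported prior on the remaining ones. Given $X^n$, encode the next $j$ observations with the NML distribution of $\Theta(X^n)$. For every $\theta$ in the class, the code length is at most

$$\Gamma_j(X^n)-\sum_{i=1}^j\log\theta(X_{n+i}).$$

Take the expectation given $(p,X^n)$, then the infimum over $\theta$, and then the outer expectation. We obtain

$$\sum_{i=0}^{j-1}h_{n+i}\le\mathbb E\,\Gamma_j(X^n)+j\,\mathbb E\Big[H(p)+\inf_{\theta\in\Theta(X^n)}D(p\|\theta)\Big].$$

By (3), the left-hand side is at least $jh_n-\binom j2\delta$. Since $h_n=\mathbb E[H(p)+D(p\|q_n)]$, the mixture $q_n$ satisfies (4) on average over the prior. Lemma A3 gives an estimator that satisfies it for every $p$.

For $L\ge2$ models, use $\Gamma_j\le\log L$ and $j=\lceil\sqrt{2\log L/\delta}\rceil$. For $L=1$, use $j=1$. □

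## Appendix D. A Proof of Theorem 4

We describe a construction that is also used in Appendix F. Its parameters are positive integers $B,w,d$ with $Bw2^d\le m$, and a finite nonempty set $\mathcal R$ of positive integers. We use the symbols

$$(b,x,y)\in[B]\times[w]\times\mathbb F_2^d,$$

and call $b$ the block, $x$ the position and $y$ the label.

Independently for each $(b,l)\in[B]\times[d]$, draw a dimension $r_{bl}$ uniformly from $\mathcal R$, and independent uniform vectors $v_{bl}(1),\dots,v_{bl}(w)\in\mathbb F_2^{r_{bl}}$. We call these choices the *design*. The design is known to the rule and to the estimator, and is fixed at the end by averaging.

The prior draws independent uniform vectors $\xi_{bl}\in\mathbb F_2^{r_{bl}}$. The distribution $p$ is uniform on the $Bw$ symbols that satisfy

$$y_l=\langle\xi_{bl},v_{bl}(x)\rangle\qquad\text{for all }l.$$

The sampled pairs $(b,x)$ are uniform, independently of the design and of $\xi$. Given the design and the sample, the $\xi_{bl}$ are independent, and each is uniform on the solutions of its observed linear equations.

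Call $(b,l)$ *critical* if there are exactly two solutions, and their labels differ in at least $w/4$ positions. This property depends only on the design and the sampled positions. A block is critical if it has a critical $l$. Let $N_b$ be the number of distinct positions observed in block $b$. Call the block *eligible* if $N_b+1\in\mathcal R$ and $N_b\le w/2$.

**Lemma A4.** *Given the sampled positions, the eligible blocks are critical independently, each with probability at least $\frac18\min\{1,d/|\mathcal R|\}$. Each critical block contains a set, determined by the design and the sample, whose mass is $0$ or $\omega$ with posterior probability $1/2$ each, for some $\omega\ge1/(4B)$.*

**Proof.** Fix an eligible block $b$ and an index $l$. With probability $1/|\mathcal R|$, we have $r_{bl}=N_b+1$. In this case, the $N_b$ observed vectors are linearly independent with probability at least

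$$1-\sum_{i=0}^{N_b-1}2^{i-N_b-1}\ge\frac12.$$

There are then exactly two solutions. Their labels differ at each unobserved position independently with probability $1/2$, and there are at least $w/2$ such positions. Thus, they differ in at least $w/4$ positions with probability at least $1/2$.

It follows that $(b,l)$ is critical with probability at least $1/(4|\mathcal R|)$, independently over the pairs. The first claim follows from $1-e^{-x/4}\ge\frac18\min\{1,x\}$.

In a critical block, take the first critical $l$ and the lexicographically first solution. Select the symbols of this block whose position distinguishes the two solutions, and whose $l$-th bit agrees with the first solution. This set has mass at least $1/(4B)$ if the first solution is true, and mass zero otherwise. □

To prove Theorem 4, take $B=1$, $w=\lfloor s/2\rfloor$ and $d=\lfloor\log_2(m/w)\rfloor$. Then $p\in\mathcal P_s$, $n\le w/2$ and $d\ge\frac12\log(em/s)$.

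Resampling one observation changes $N_1$ by at most one. It can change $N_1$ only if the old or the new position coincides with another observed position, which has probability at most $2n/w$. The Efron–Stein inequality therefore gives $\operatorname{Var}N_1\le n^2/w$. Set

$$\mathcal R=\{r\ge1:\ |r-1-\mathbb EN_1|\le2n/\sqrt w\}.$$

By Chebyshev's inequality, the block is eligible with probability at least $3/4$. Further, $|\mathcal R|\le1+4n/\sqrt w$. By Lemma A4, the block is critical with probability at least $c\kappa_0$. Fix a design for which this holds.

*(a)* Select the set of Lemma A4 when the block is critical, and the empty set otherwise. On a critical sample, the target takes two values at distance $\omega\ge1/4$, with equal posterior probabilities. Every estimator therefore errs by at least $1/8$ with conditional probability at least $1/2$.

*(b)* On a critical sample, let the two models be the conditional laws of $X_{n+1}$ given the sample and each of the two solutions. On other samples, let the only model be $q_n$. No estimator has a smaller Bayes risk than $q_n$. On a critical sample, the expected gain of the model of the true solution over $q_n$ is the conditional mutual information between the solution and $X_{n+1}$. The next position reveals the solution with probability at least $1/4$, so this gain is at least $\frac14\log2$.

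*(c)* On a critical sample, the target in (a) has posterior variance at least $1/64$. The Pinsker bound in Appendix B(a), applied given this sample, shows that the conditional mutual information of $X_{n+1}$ and $X_{n+2}$ is at least $2/64^2$. □

## Appendix E. A Proof of Theorem 5

Let $Q_t(z)$ be the random distribution produced by steps 2 and 3 from the input $z$, with $t$ overwrites. Then $Q_0=u$. Further, $Q_{t+1}(z)$ is obtained by overwriting $z$ to get $(z',y)$, computing $Q_t(z')$ with fresh randomness, and updating it once with $(f_{z'},y)$. Define

$$R_t=\mathbb ED\big(p\|Q_t(X^n)\big),\qquad V_t=\mathbb E\big(Q_t(X^n)(f_{X^n})-p(f_{X^n})\big)^2.$$

The mean squared error of the scheme is $\frac1T\sum_{t<T}V_t$.

Consider one update, and let $a=\lambda(f(y)-q(f))$, so that $|a|\le\lambda$. By Hoeffding's lemma,

$$D(p\|q^+)-D(p\|q)=-a\,p(f)+\log q(e^{af})\le-a\big(p(f)-q(f)\big)+\lambda^2/8.$$

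Mixing with $u$ adds at most $-\log(1-\lambda^2)\le\frac43\lambda^2$.

Now let the input be $X^n$, and let $Z'$ be its overwritten version. By Lemma A1, the erased symbol has law $p$ and is independent of $(Z',Q_t(Z'))$. Averaging over it gives

$$R_{t+1}\le\mathbb E\,\psi_t(Z')+\tfrac32\lambda^2,$$

where

$$\psi_t(z)=\mathbb E\Big[D\big(p\|Q_t(z)\big)-\lambda\big(Q_t(z)(f_z)-p(f_z)\big)^2\Big].$$

Since $Q_t\ge\lambda^2u$, the function $\psi_t$ takes values in $[-\lambda,\log(m/\lambda^2)]$. Replacing $Z'$ by $X^n$ therefore yields

$$R_{t+1}\le R_t-\lambda V_t+\tfrac32\lambda^2+\tau_n(p)\log(em/\lambda^2).$$

Sum over $t<T$, and use $R_T\ge0$ and $R_0\le\log m\le T\lambda^2$. This proves (5).

For $p\in\mathcal P_s$, Lemma A1 gives $\tau_n(p)\le2\sqrt s/n$. With the stated $\lambda$, we have $\log(em/\lambda^2)\le2\log(mn)$. The second term of (5) is then at most $4\lambda$. □

## Appendix F. A Proof of Theorem 6

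*The upper bound.* Fix a finitely supported prior. The sequence $h_t$ is nonincreasing and bounded below by $\mathbb EH(p)$. By (A5), $h_n-\mathbb EH(p)\le\log(1+m/n)$. Hence,

$$\sum_{t=n}^{2n-1}(h_t-h_{t+j})=\sum_{i=0}^{j-1}(h_{n+i}-h_{2n+i})\le j\log\Big(1+\frac mn\Big).$$

Inequality (A6) holds at every sample size, with no condition on $\kappa$. Averaging it bounds the Bayes regret by

$$\frac jn\log\Big(1+\frac mn\Big)+\frac{K-1}{j+1}.$$

Take $j=\big\lfloor\sqrt{(K-1)n/\log(1+m/n)}\big\rfloor$ and apply Lemma A3.

*The lower bound.* Use the construction of Appendix D with

$$d=\Big\lfloor\log_2\frac m{32n}\Big\rfloor,\quad B=\Big\lceil\sqrt{Kn/d}\Big\rceil,\quad R=\lceil8n/B\rceil,\quad w=2R,\quad\mathcal R=\{1,\dots,R\}.$$

The assumptions give $d\asymp\log(m/n)$ and $Kd\le2n$. They also give

$$K/\sqrt2\le B\le\min\big\{n,\,2\sqrt{Kn/d}\big\},\qquad R\le9n/B.$$

In particular, $Bw2^d\le18n\,2^d\le m$.

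There are fewer than $2n$ observations, so at most $B/4$ blocks have $N_b\ge R$. All the other blocks are eligible. Let $J$ be the number of critical blocks. Since

$$\frac{3B}4\cdot\frac18\min\Big\{1,\frac dR\Big\}\ge\frac3{32}\min\Big\{B,\frac{dB^2}{9n}\Big\}\ge\frac K{96},$$

Lemma A4 shows that, given the positions, $J$ stochastically dominates a binomial variable $J'$ with mean $\nu=K/96$. Using $\min\{x,a\}\ge x-x^2/(4a)$, we obtain

$$\mathbb E\min\{J,K-1\}\ge\mathbb E\min\{J',K-1\}\ge\nu-\frac{\nu+\nu^2}{4(K-1)}\ge\frac\nu2.$$

Fix a design for which this bound holds, on average over the sample and its size.

Let the partition consist of the sets of Lemma A4 in the first $\min\{J,K-1\}$ critical blocks, together with one cell for the remaining symbols. Write

$$D(M\|\hat M)=\sum_i\Big(M_i\log\frac{M_i}{\hat M_i}-M_i+\hat M_i\Big).$$

Every term is nonnegative. If $M_i$ equals $0$ or $\omega$ with equal posterior probabilities, the posterior mean of its term is minimized at $\hat M_i=\omega/2$, where it equals $\frac\omega2\log2$. Every estimator therefore has Bayes regret at least

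$$\frac K{192}\cdot\frac{\log2}{8B}\ge c\sqrt{\frac{Kd}n}.\qquad\square$$

## Appendix G. A Proof of Theorem 7

Fix a finitely supported prior on $\mu$. Write $\theta=\sqrt n\,\mu$ and $Y=\sqrt n\,\bar X=\theta+Z$, where $Z\sim\mathcal N(0,I_d)$. By sufficiency, the posterior depends only on $Y$. Let $\hat\theta(Y)$ and $\Sigma(Y)$ be the posterior mean and covariance of $\theta$. The Bayes risk for the selected contrast is

$$\frac1n\mathbb E[v^T\Sigma v]\le\frac1n\sqrt{\mathbb E\operatorname{tr}\Sigma^2}.\tag{A7}$$

Let $\operatorname{mmse}(t)$ be the minimum mean squared error of estimating $\theta$ from $\theta+Z/\sqrt t$. We use the known identity $\operatorname{mmse}'(1)=-\mathbb E\operatorname{tr}\Sigma^2$ [23]. The function

$$\phi(t)=\mathbb E\big\|\theta-\hat\theta(\theta+Z/\sqrt t)\big\|^2$$

is at least $\operatorname{mmse}(t)$, with equality at $t=1$. The two derivatives therefore agree at this point. Put $\ell=\|\theta-\hat\theta(Y)\|^2=\|Z-\mathbb E[Z\mid Y]\|^2$. Differentiating the Gaussian density in $\phi$ gives

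$$\mathbb E\operatorname{tr}\Sigma^2=\tfrac12\mathbb E\big[\ell\,(\|Z\|^2-d)\big].$$

By the inequalities of Minkowski and Jensen, $\mathbb E\ell^2\le16\,\mathbb E\|Z\|^4=16d(d+2)$. Since $\operatorname{Var}\|Z\|^2=2d$, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{tr}\Sigma^2\le2\sqrt2\,d\sqrt{d+2}\le5d^{3/2}.$$

By (A7), every finitely supported prior has Bayes risk at most $\sqrt5\,d^{3/4}/n$.

Let $P_0$ be the law of the sample at $\mu=0$. Let $F_\mu$ be the set of estimators in $L^2(P_0)$ whose risk at $\mu$ is at most $3d^{3/4}/n$. Each $F_\mu$ is convex. It is norm closed by Fatou's lemma, since the Gaussian laws are mutually absolutely continuous, and hence it is weakly closed. The set $F_0$ is bounded, and hence weakly compact.

The Bayes estimators above are bounded, so the separation argument of Lemma A3 shows that every finite family of the sets $F_\mu$ has a common point. By compactness, all of them do. □
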